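# A short proof of the Rademacher complexity and generalization bounds for relative margin classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Shivaswamy and Jebara's complexity and generalization bounds for the relative margin machine, with projections constrained on points independent of the iid training sample. Completing a square gives the complexity bound. In the generalization bound, one telescoping sum replaces both McDiarmid's inequality and ghost-sample symmetrization. Under the usual measurability assumption, we recover their general margin inequality as printed for margins $0<\gamma\le2$. For $\gamma>2$ that inequality is false. With rescaled slack variables we prove it for all $\gamma>0$.

## 1 Introduction

A support vector machine classifies $\mathbf x\in\mathbb R^m$ by the sign of $\mathbf w^\top\mathbf x$ and controls its capacity by keeping $\mathbf w$ in a ball. The relative margin machine (RMM) [14] also limits projections onto $\mathbf w$. In the version analyzed by Shivaswamy and Jebara [13], the projected points are independent of the training sample, and $\mathbf w$ ranges over an intersection of ellipsoids.

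Their main result has two parts. Theorem 10 of [13] bounds the empirical Rademacher complexity of this class. Theorem 16 turns such a bound into a bound on the probability of error. We prove both parts, as Theorems 6 and 10 below, without quoting any duality, concentration, symmetrization or contraction theorem. The second part needs a correction to its slack variables when the margin parameter exceeds 2 (Appendix A).

For the first part, [13] computes a Lagrange dual for each sign pattern, invokes strong duality, and exchanges a minimum with an expectation. Tulabandhula and Rudin [15] treat such classes by enclosing the intersection in one ellipsoid and applying a single-ellipsoid bound. The usual proof of that bound uses the Cauchy–Schwarz and Jensen inequalities, and a scalar optimization then gives the form in [13]. We reach that form directly by expanding one square. The device is not new. It is the quadratic case of the Fenchel–Young inequality, used for Rademacher averages by Kakade, Sridharan and Tewari [5]. A more general matrix version is due to Juditsky and Nemirovski [4, Lemma 3.1 and Remark 3.1].

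Our main simplification is in the second part, which accounts for most of a complete proof and whose tools [13] quotes from the literature. The simplest earlier proof we know is the textbook one [10, 12], which goes back to [1, 6]. It uses:

1. Hoeffding's lemma;
2. a martingale decomposition, which leads to McDiarmid's inequality;
3. symmetrization with a second, independent sample;
4. a bounded difference check, Markov's inequality and contraction.

We keep item 4 and replace items 1–3 by one telescoping sum under an exponentially tilted distribution. Each term is bounded by splitting a supremum in two and using $e^{-s}\ge1-s$. Nothing is lost in the constants of [13].

We have not seen this argument before, but its ingredients have precedents. Replacing one summand at a time is Lindeberg's method, and stepwise symmetrization is used in online learning [11]. Chatterjee [3] bounds the derivative of a moment generating function by resampling one coordinate, and Maurer [8] works with tilted conditional distributions. Lemma 5(a) is a known fact about Rademacher averages [2]. Lemma 5(b) is the standard step in the contraction principle [7, 9].

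## 2 The function classes

The examples $\mathbf z_i=(\mathbf x_i,y_i)\in\mathbb R^m\times\{\pm1\}$, $1\le i\le n$, are drawn iid from a distribution $P$. Fix $E>0$, $D\ge0$ and points $\mathbf u_1,\dots,\mathbf u_{n_u}\in\mathbb R^m$, where $n_u\ge1$. If these points are random and independent of the sample, we condition on them. Three classes are studied in [13].

**Definition 1** $\mathcal F_E:=\{\mathbf x\mapsto\mathbf w^\top\mathbf x\mid\frac12\mathbf w^\top\mathbf w\le E\}$.

**Definition 2** $\mathcal H_{E,D}:=\{\mathbf x\mapsto\mathbf w^\top\mathbf x\mid\frac12\mathbf w^\top\mathbf w+\frac D2(\mathbf w^\top\mathbf u_j)^2\le E\text{ for all }1\le j\le n_u\}$.

**Definition 3** $\mathcal G_{E,D}:=\{\mathbf x\mapsto\mathbf w^\top\mathbf x\mid\frac12\mathbf w^\top\mathbf w+\frac D{2n_u}\sum_{j=1}^{n_u}(\mathbf w^\top\mathbf u_j)^2\le E\}$.

The first is the support vector class and the second is the RMM class. The third imposes only the average of the RMM constraints.

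All function classes below are nonempty, and we assume that the functions and the suprema that occur are measurable. This holds for any countable class of measurable functions. It also holds for the three classes above, where by continuity we may restrict $\mathbf w$ to a countable dense subset.

## 3 Rademacher complexity

We first record the effect of averaging over one random sign, and then bound the complexities of the three classes.

### 3.1 Preliminaries

**Definition 4** *Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. The empirical Rademacher complexity of a class $\mathcal C$ of real functions on the points $\mathbf x_1,\dots,\mathbf x_n$ is*

$$\hat R(\mathcal C):=\mathbf E_\sigma\sup_{g\in\mathcal C}\Big|\frac2n\sum_{i=1}^n\sigma_ig(\mathbf x_i)\Big|.$$

*The same expression without the absolute value is denoted by $\hat R_+(\mathcal C)$. For functions of labeled examples, $\mathbf z_i$ takes the place of $\mathbf x_i$.*

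Clearly $\hat R_+\le\hat R$.

**Lemma 5** *Let $A,b,c$ be bounded real functions on a nonempty set, and put $M(b):=\mathbf E_\sigma\sup(A+2\sigma b)$ for a single uniform sign $\sigma$.*

*(a) If $b$ takes values in $[0,1]$, then $\sup A\le M(b)\le\sup A+1$.*

*(b) If $|b(p)-b(q)|\le|c(p)-c(q)|$ for all $p,q$, then $M(b)\le M(c)$.*

**Proof:** Write out the two values of $\sigma$:

$$\begin{aligned}
M(b)&=\sup\big(\tfrac12A+b\big)+\sup\big(\tfrac12A-b\big)\\
&=\sup_{p,q}\Big[\tfrac12A(p)+\tfrac12A(q)+|b(p)-b(q)|\Big].
\end{aligned}\tag{1}$$

The absolute value may be inserted because $p$ and $q$ can be interchanged. Both claims follow from the last expression, with $p=q$ for the lower bound in (a). ■

### 3.2 Empirical Rademacher complexity of the function classes

The following is Theorem 10 of [13].

**Theorem 6** *For $\lambda\in\mathbb R^{n_u}$ with $\lambda\ge0$ and $\lambda\ne0$, let $\mathbf\Sigma_{\lambda,D}:=\sum_j\lambda_j(\mathbf I+D\mathbf u_j\mathbf u_j^\top)$. On every sample,*

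$$\hat R(\mathcal H_{E,D})\le U_{\mathcal H_{E,D}}:=\inf_{\lambda\ge0,\ \lambda\ne0}\Big[\frac1n\sum_{i=1}^n\mathbf x_i^\top\mathbf\Sigma_{\lambda,D}^{-1}\mathbf x_i+\frac{2E}n\sum_{j=1}^{n_u}\lambda_j\Big].$$

**Proof:** Fix $\lambda$, and write $\mathbf\Sigma=\mathbf\Sigma_{\lambda,D}\succ0$ and $\mathbf v=\sum_i\sigma_i\mathbf x_i$. Every $\mathbf w$ allowed by Definition 2 satisfies

$$2|\mathbf w^\top\mathbf v|\le\mathbf v^\top\mathbf\Sigma^{-1}\mathbf v+\mathbf w^\top\mathbf\Sigma\mathbf w\le\mathbf v^\top\mathbf\Sigma^{-1}\mathbf v+2E\sum_j\lambda_j.\tag{2}$$

The first step expands $(\mathbf v\pm\mathbf\Sigma\mathbf w)^\top\mathbf\Sigma^{-1}(\mathbf v\pm\mathbf\Sigma\mathbf w)\ge0$. The second adds the constraints with weights $2\lambda_j$. Take the supremum over $\mathbf w$, average over $\sigma$, and divide by $n$. The cross terms in $\mathbf v^\top\mathbf\Sigma^{-1}\mathbf v$ vanish because $\mathbf E[\sigma_i\sigma_k]=0$ for $i\ne k$. ■

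The same square gives Theorems 9 and 12 of [13].

**Corollary 7** *Let $\mathbf\Sigma_D:=\mathbf I+\frac D{n_u}\sum_j\mathbf u_j\mathbf u_j^\top$. On every sample,*

$$\begin{aligned}
\hat R(\mathcal G_{E,D})&\le U_{\mathcal G_{E,D}}:=\frac{2\sqrt{2E}}n\Big(\sum_i\mathbf x_i^\top\mathbf\Sigma_D^{-1}\mathbf x_i\Big)^{1/2},\\
\hat R(\mathcal F_E)&\le U_{\mathcal F_E}:=\frac{2\sqrt{2E}}n\Big(\sum_i\mathbf x_i^\top\mathbf x_i\Big)^{1/2}.
\end{aligned}$$

**Proof:** Definition 3 says that $\mathbf w^\top\mathbf\Sigma_D\mathbf w\le2E$. The first step of (2), with $\mathbf\Sigma=\tau\mathbf\Sigma_D$ and $\tau>0$, therefore gives

$$n\hat R(\mathcal G_{E,D})\le\frac1\tau\sum_i\mathbf x_i^\top\mathbf\Sigma_D^{-1}\mathbf x_i+2E\tau.$$

Take the infimum over $\tau$. The second bound is the case $D=0$. ■

## 4 Generalization bounds

We begin with an arbitrary class of bounded losses and then specialize to classification. Write $P\ell$ for the mean of $\ell$ under $P$. The next theorem implies the result that [13] quotes as Theorem 14.

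**Theorem 8** *Let $\mathcal L$ be a fixed class of functions with values in $[0,1]$, and let $\delta\in(0,1)$. With probability at least $1-\delta$ over the iid sample, every $\ell\in\mathcal L$ satisfies*

$$P\ell\le\frac1n\sum_{i=1}^n\ell(\mathbf z_i)+\hat R_+(\mathcal L)+2\sqrt{\frac{\ln(1/\delta)}n}.$$

**Proof:** For $0\le k\le n$, define a bounded function of the sample by

$$V_k:=\mathbf E_\sigma\sup_{\ell\in\mathcal L}\Big[\sum_{i\le k}\big(P\ell-\ell(\mathbf z_i)\big)+2\sum_{i>k}\sigma_i\ell(\mathbf z_i)\Big].$$

Since $V_0=n\hat R_+(\mathcal L)$, the quantity to be bounded is $\Delta:=V_n-V_0$. Changing one example changes $V_n$ by at most 1. By Lemma 5(a), with the other signs held fixed, the same is true of $V_0$. So $\Delta$ changes by at most 2.

For $t\ge0$, tilt the distribution of the sample by setting $\mathbf E_t[X]:=\mathbf E[Xe^{t\Delta}]/\mathbf E[e^{t\Delta}]$. Fix $k\ge1$ and all examples other than $\mathbf z_k$. Under the tilt, the conditional distribution $Q$ of $\mathbf z_k$ has density

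$$\frac{dQ}{dP}=\frac{e^{t\Delta}}{\int e^{t\Delta}\,dP(\mathbf z_k)}\ge e^{-2t}\ge1-2t.$$

Hence $P\ell\le Q\ell+2t$ for every $\ell\in\mathcal L$.

Fix also the signs $\sigma_i$ with $i>k$. The distribution $Q$ does not depend on them, since $\Delta$ is a function of the sample alone. Let $A(\ell)$ be the sum of the terms with $i\ne k$ in the definition of $V_k$. These terms are the same in $V_{k-1}$ and do not involve $\mathbf z_k$. Integrating over $\mathbf z_k\sim Q$,

$$\begin{aligned}
&\mathbf E_Q\sup_\ell\big[A(\ell)+P\ell-\ell(\mathbf z_k)\big]\\
&\quad\le2t+\sup_\ell\big[\tfrac12A(\ell)+Q\ell\big]+\mathbf E_Q\sup_\ell\big[\tfrac12A(\ell)-\ell(\mathbf z_k)\big]\\
&\quad\le2t+\mathbf E_Q\sup_\ell\big[\tfrac12A(\ell)+\ell(\mathbf z_k)\big]+\mathbf E_Q\sup_\ell\big[\tfrac12A(\ell)-\ell(\mathbf z_k)\big]\\
&\quad=2t+\mathbf E_Q\mathbf E_{\sigma_k}\sup_\ell\big[A(\ell)+2\sigma_k\ell(\mathbf z_k)\big].
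\end{aligned}$$

The first step replaces $P\ell$ by $Q\ell+2t$ and splits the supremum. The second bounds a supremum of means by the mean of the supremum. The third is the first line of (1).

Averaging over the fixed signs, and over the other examples under the tilt, gives $\mathbf E_tV_k\le\mathbf E_tV_{k-1}+2t$. Summing over $k$,

$$\frac d{dt}\ln\mathbf E\,e^{t\Delta}=\mathbf E_t\Delta\le2nt.\tag{3}$$

Differentiation under the expectation is valid because $\Delta$ is bounded. Integrating from 0 gives $\mathbf E\,e^{t\Delta}\le e^{nt^2}$, so $\Pr[\Delta>2nt]\le e^{-nt^2}$ by Markov's inequality. Take $t=\sqrt{\ln(1/\delta)/n}$. ■

To pass to classification we use the customary ramp loss.

**Definition 9** *For $\gamma>0$ and $g:\mathbb R^m\to\mathbb R$, let*

$$\ell_g^\gamma(\mathbf x,y):=\min\{1,\max\{0,1-yg(\mathbf x)/\gamma\}\}.$$

**Theorem 10** *Fix $\gamma>0$, $\delta\in(0,1)$ and a class $\mathcal C$ of real functions on $\mathbb R^m$. With probability at least $1-\delta$ over the iid sample, every $g\in\mathcal C$ satisfies*

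$$\Pr_P[y\ne\operatorname{sign}g(\mathbf x)]\le\frac1n\sum_{i=1}^n\ell_g^\gamma(\mathbf z_i)+\frac1\gamma\hat R(\mathcal C)+2\sqrt{\frac{\ln(1/\delta)}n}.\tag{4}$$

**Proof:** A misclassified example has $yg(\mathbf x)\le0$, so the left side is at most $P\ell_g^\gamma$. By Theorem 8 for $\mathcal L=\{\ell_g^\gamma:g\in\mathcal C\}$, it suffices to show that $\hat R_+(\mathcal L)\le\hat R(\mathcal C)/\gamma$.

We may assume that $\hat R(\mathcal C)$ is finite. The values $g(\mathbf x_i)$ are then bounded over $\mathcal C$, since $\sum_i|g(\mathbf x_i)|=\max_\sigma\sum_i\sigma_ig(\mathbf x_i)$. For $g,h\in\mathcal C$,

$$|\ell_g^\gamma(\mathbf z_k)-\ell_h^\gamma(\mathbf z_k)|\le|g(\mathbf x_k)-h(\mathbf x_k)|/\gamma.$$

By Lemma 5(b), with the other signs held fixed, replacing $\ell_g^\gamma(\mathbf z_k)$ by $g(\mathbf x_k)/\gamma$ cannot decrease the expected supremum. Doing so for $k=1,\dots,n$ in turn gives $\hat R_+(\mathcal L)\le\hat R_+(\mathcal C)/\gamma\le\hat R(\mathcal C)/\gamma$. ■

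It remains to put (4) in the form of [13, Theorem 16]. That theorem uses the complexity of the functions $-yg(\mathbf x)$, which equals $\hat R(\mathcal C)$ because the $-y_i\sigma_i$ are again independent uniform signs.

**Corollary 11** *In the setting of Theorem 10, suppose that either*

*(i) $0<\gamma\le2$ and $\xi_i=\max\{0,1-y_ig(\mathbf x_i)\}$, as in [13]; or*

*(ii) $\gamma>0$ and $\xi_i=\max\{0,1-y_ig(\mathbf x_i)/\gamma\}$.*

*Then, with probability at least $1-\delta$, every $g\in\mathcal C$ satisfies*

$$\Pr_P[y\ne\operatorname{sign}g(\mathbf x)]\le\frac1n\sum_{i=1}^n\xi_i+\frac2\gamma\hat R(\mathcal C)+3\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{5}$$

*For $\mathcal C=\mathcal H_{E,D}$, $\mathcal G_{E,D}$ or $\mathcal F_E$, both (4) and (5) hold with $U_{\mathcal C}$ in place of $\hat R(\mathcal C)$.*

**Proof:** The last term of (4) is smaller than that of (5), since $2<3/\sqrt2$. In case (ii), use $\ell_g^\gamma(\mathbf z_i)\le\xi_i$. In case (i), apply (4) with margin $\gamma'=\min\{\gamma,1\}$, for which $\ell_g^{\gamma'}(\mathbf z_i)\le\xi_i$ and $1/\gamma'\le2/\gamma$. The last assertion follows from Theorem 6 and Corollary 7. ■

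Theorem 6 holds on every sample, so $\lambda$ may be chosen after the data are seen. No bound on $\|\mathbf x\|$ is needed. The coefficient $1/\gamma$ in (4), half of that in [13], is the known benefit of one-sided Rademacher averages [10].

## References

[1] P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 138:305–321, 2007.

[4] A. Juditsky and A. Nemirovski. Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning*, 1(2):171–225, 2018. Numbering as in arXiv:1704.00835.

[5] S. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. In *Advances in Neural Information Processing Systems 21*, 2008.

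[6] V. Koltchinskii and D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, 30:1–50, 2002.

[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[8] A. Maurer. Thermodynamics and concentration. *Bernoulli*, 18(2):434–454, 2012.

[9] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[10] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

[11] A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 161:111–153, 2015.

[12] J. Shawe-Taylor and N. Cristianini. *Kernel Methods for Pattern Analysis*. Cambridge University Press, 2004.

[13] P. Shivaswamy and T. Jebara. Rademacher complexity and the generalization bounds. Addendum on relative margin machines.

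[14] P. Shivaswamy and T. Jebara. Maximum relative margin and data-dependent regularization. *Journal of Machine Learning Research*, 11:747–788, 2010.

[15] T. Tulabandhula and C. Rudin. Generalization bounds for learning with linear, polygonal, quadratic and conic side knowledge. arXiv:1405.7764, 2014.

## A The range of the margin parameter

Theorem 16 of [13] asserts (5) for every $\gamma>0$ with $\xi_i=\max\{0,1-y_ig(\mathbf x_i)\}$. The following example refutes this for each $\gamma>2$. Corollary 11(i) therefore covers exactly the values of $\gamma$ for which that statement is true.

Let $y=1$ always, and let $\mathbf x$ be uniform on a set of $n^2$ points. Let $\mathcal C$ be the finite class of all functions from this set to $\{1,-1/n\}$, extended by zero elsewhere. Each of the two values lies at distance $\frac12(1+\frac1n)$ from $\frac12(1-\frac1n)$, so

$$\Big|\sum_i\sigma_ig(\mathbf x_i)\Big|\le\frac12\Big|\sum_i\sigma_i\Big|+\frac{n+1}2\qquad\text{for all }g\in\mathcal C.$$

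Since $\mathbf E|\sum_i\sigma_i|\le\sqrt n$, we get $\hat R(\mathcal C)\le1+n^{-1}+n^{-1/2}$.

Given any sample, choose the $g$ that equals 1 exactly on the sampled points. All its slack variables vanish, and its probability of error is at least $1-1/n$. For fixed $\delta$, the right side of (5) is at most $2/\gamma+o(1)$. Thus (5) fails on every sample once $n$ is large.

## B A smaller confidence term

The estimate $P\ell\le Q\ell+2t$ in Theorem 8 was chosen for brevity and can be sharpened. Let $Q_s$ be the conditional distribution of $\mathbf z_k$ at tilt $s$, so that $Q_0=P$ and $Q_t=Q$. As functions of $\mathbf z_k$, the quantities $\Delta$ and $\ell$ range over intervals of length at most 2 and 1. Their standard deviations are therefore at most 1 and $\frac12$, and

$$\frac d{ds}Q_s\ell=\operatorname{Cov}_{Q_s}(\Delta,\ell)\ge-\frac12.$$

Hence $P\ell\le Q\ell+t/2$, and the right side of (3) becomes $nt/2$. This gives $\mathbf E\,e^{t\Delta}\le e^{nt^2/4}$. For $r>0$, Markov's inequality with $t=2r/n$ yields $\Pr[\Delta>r]\le e^{-r^2/n}$. Theorems 8 and 10 therefore hold with $\sqrt{\ln(1/\delta)/n}$ as their last term.
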